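# How Strongly Should Small Clusters Be Upsampled? The Critical Sampling Power for Mitigating Spurious Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

SPARE (Yang et al., 2024) counters spurious correlations by clustering a network's early outputs and sampling each example with probability proportional to $(\text{cluster size})^{-\lambda}$. The power $\lambda$ is set by an empirical rule. We ask which power is correct. For separated Gaussian groups in $q$ dimensions, we determine how the weight of each group scales with the power, the number of clusters and the separation. There is a *critical power* $\lambda_*$, equal to $1+q/2$ for $k$-means and $1+q$ for $k$-median. At subpolynomial separation, every other power leaves most of some group polynomially underweighted, even when the number of clusters is tuned. For least-squares retraining, we locate the boundary at which the worst-group test error jumps from 0 to 1. In particular, inverse cluster sizes can give error tending to 1 although the groups are perfectly separated. Finally, we give a weighting rule with no tunable power. It balances the groups up to logarithmic factors, using essentially the fewest clusters with which any rule can.

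## 1 INTRODUCTION

Networks trained by gradient descent tend to pick up simple features first. When such a feature is spuriously correlated with the label, the network does poorly on the *minority group* where the correlation fails. Yang et al. (2024) showed that this bias also reveals the minority, because the two groups have different outputs early in training. Their method, SPARE, clusters these outputs within each class and then trains on examples sampled with probability proportional to $(\text{cluster size})^{-\lambda}$.

If the clusters are exactly the groups, then $\lambda=1$ balances them. Yet Yang et al. use $\lambda=2$ or $3$ whenever the silhouette score of the clustering is below 0.9, and their theory does not address this choice. Three things make it delicate: (1) a clustering objective may prefer splitting the majority to isolating a rare group; (2) a group split into many clusters collects weight from each of them; and (3) a large power favors the small clusters at the edge of every group. So **which sampling power actually balances the groups?**

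First, we determine the cluster sizes on a finite sample, for every clustering that cannot be improved by moving one center. As the number of clusters $k$ grows, a rare group is first *absorbed* by majority clusters, then *isolated*, and eventually *resolved* into many clusters. In the last phase, a group of proportion $\pi$ has clusters of proportion about $\pi^{1/\lambda_*}/k$, where

$$\lambda_*=1+q/2\quad\text{for $k$-means},\qquad \lambda_*=1+q\quad\text{for $k$-median},$$

and $q$ is the dimension of the output.

Next, we compute the resulting weights. Suppose the minority has proportion $\varepsilon$ and the separation is $\varepsilon^{-o(1)}$. With the best $k$, the smallest weight carried by half of a group is

$$\varepsilon^{\,1-\min\{\lambda/\lambda_*,\ \lambda_*/\lambda\}+o(1)}.$$

Only $\lambda=\lambda_*$ removes the polynomial dependence on $\varepsilon$. We then derive a zero–one law for the worst-group test error of the retrained linear model.

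Finally, we show that an example in a cluster of proportion $m$ should receive weight $1/\max\{m,(km)^{\lambda_*}\}$. This rule handles isolated and resolved groups together, without knowing their number or sizes.

## 2 RELATED WORK

**Reweighting Inferred Groups.** GEORGE (Sohoni et al., 2020) infers groups by clustering representations, and JTT (Liu et al., 2021) upsamples misclassified examples. Ghaznavi et al. (2024) study when selection by loss can balance Gaussian groups. Holstege et al. (2024) optimize the weights of given groups. These works do not determine the weights induced by the sizes of $k$-means clusters. The closest work is that of Vo et al. (2024) on data curation. They observe that sampling clusters equally, which is $\lambda=1$, leaves data unbalanced, and they flatten the distribution by clustering repeatedly. We quantify the imbalance for all $\lambda\ge1$ and show that one clustering suffices.

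**Cell Sizes in Quantization.** For a fixed density $f$ and $k\to\infty$, optimal centers under the $r$th power of the distance have density proportional to $f^{q/(q+r)}$ (Zador, 1982). This suggests cell masses proportional to $f^{r/(q+r)}/k$ (Gersho, 1979), from which the value of $\lambda_*$ can be guessed. Graf et al. (2012) prove cell estimates of the right order for global optima of regular densities, on compact subsets of the interior of the support. Our question needs more. The minority shrinks as $k$ grows, the sample is finite, and negative powers of cell masses can be dominated by the outermost cells. Our proof builds on the comparison of inserting and deleting a center used by Graf et al., and on the facility-location radius of Mettu and Plaxton (2003).

## 3 PROBLEM FORMULATION

**Outputs & Groups.** Early in training, a wide two-layer network is close to a linear model (Hu et al., 2020). A fixed linear map sends the data of Yang et al. (2024) to a Gaussian mixture, which we take as our model. Within one class, the $n$ outputs are i.i.d. and given by

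$$u_i=\mu_{g_i}+\xi_i\in\mathbb R^q,\qquad \Pr(g_i=g)=\pi_g,\qquad \xi_i\sim\mathcal N(0,\Sigma),$$

with $\xi_i$ independent of $g_i$ and $\Sigma\succ0$. There are $G\ge2$ groups, and group 0 is the majority, with $\pi_0\ge1/2$. Put $\varepsilon=\min_g\pi_g$ and $\Delta=\min_{g\ne g'}|\mu_g-\mu_{g'}|$. We write $P$ for the law of $u_i$ and $P_n$ for the empirical measure.

**Clustering & Sampling.** For a set $A=\{a_1,\dots,a_k\}$ of centers, let

$$D(x)=\min_j|x-a_j|,\qquad \Phi(A)=\int D^r\,dP_n.$$

Here $r=2$ gives $k$-means and $r=1$ gives $k$-median. We call $A$ *stable* if replacing one center by any point of $\mathbb R^q$ never lowers $\Phi$. Every global minimizer is stable.

Let $V_j$ be the Voronoi cell of $a_j$, with ties broken arbitrarily. Put $m_j=P_n(V_j)$, and write $m(x)=m_j$ for $x\in V_j$. SPARE samples example $i$ with probability $p_i\propto m(u_i)^{-\lambda}$, normalized within the class. We take $\lambda\ge1$ and define

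$$\lambda_*=1+\frac qr,\qquad \theta=\frac q{q+r}=1-\frac1{\lambda_*},\qquad \beta=\frac\lambda{\lambda_*}.$$

For a sufficiently large constant $C_1$, we assume throughout that

$$\Delta\ge C_1\sqrt{\log n},\qquad n\varepsilon\ge C_1\log n,\qquad G\le k\le (n/\log n)^\theta/C_1. \tag{1}$$

The first condition makes the groups perfectly separated on the sample. The upper bound on $k$ keeps clusters from shrinking to individual examples.

**Worst-group Exposure.** Fix $\delta\in(0,1/2]$ and define

$$\mathrm{Exp}=\min\Big\{\sum_{i\in S}p_i:\ S\text{ contains at least a $\delta$ fraction of some group}\Big\}.$$

This is the smallest weighted training error compatible with error $\delta$ on some group. It is about $\delta\varepsilon$ under uniform sampling, and about $\delta/G$ under balancing with true group labels.

**Notation.** Constants $c,C$ may depend on $q,\Sigma,G,\delta,\lambda$, and $n$ is sufficiently large. We write $X\lesssim Y$ for $X\le(\log n)^CY$, and $X\approx Y$ if also $Y\lesssim X$. Balls $B(x,\rho)$ are closed. Choose a constant $\rho_0$ with $\Pr(|\xi_i|>\rho_0)\le\delta/4$, and call example $i$ *typical* if $|\xi_i|\le\rho_0$.

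## 4 INVESTIGATING THE SAMPLING POWER

We first relate cluster sizes to group sizes. We then compute the sampling weights and their effect on retraining.

### 4.1 Cluster Sizes Are Not Group Sizes

Define the *price* of a center and a local radius by

$$\tau=\sup_z\big[\Phi(A)-\Phi(A\cup\{z\})\big],\qquad h(x)=\inf\{\rho>0:\rho^rP_n(B(x,\rho))\ge\tau\}.$$

These determine the size of every cluster up to a constant factor, with no distributional assumption.

**Lemma 4.1.** *For any data set and any stable $A$ with $k\ge2$ and $\Phi(A)>0$,*

$$2^{-r}\tau\le m_j\,h(a_j)^r\le(1+2\cdot5^q)\,\tau\qquad\text{for every }j.$$

*Moreover, $D(x)\le3h(x)$ and $m(x)\ge\tau/(8h(x))^r$ for every $x\in\mathbb R^q$.*

**Theorem 4.2 (Three phases).** *With probability at least $1-C/n$, every stable clustering satisfying (1) has $\tau\approx k^{-1/\theta}$ and the following properties.*

1. *If $\pi_g\ge\tau$, every typical example $u$ of group $g$ has $m(u)\approx\pi_g^{1/\lambda_*}/k$ (the group is **resolved**).*
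2. *If $\pi_g<\tau$, every example $u$ of group $g$ has $\pi_g\lesssim m(u)\lesssim\tau$.*
3. *If $\tau\le c\varepsilon\Delta^r$, no cluster mixes two groups. In part 2 we then have $m(u)\approx\pi_g$ (the group is **isolated**).*
4. *If $G=2$ and $\tau\ge C\varepsilon\Delta^r$, every cluster has $m_j\gtrsim\tau$. Minority examples then have $m(u)\approx\tau$ (the group is **absorbed**).*

The proofs are in Appendices A.2 and A.3. The theorem holds for all $k$ simultaneously, so $k$ may be chosen from the data, for example by silhouette analysis.

Part 1 explains why inverse cluster sizes can be insufficient. Take $k$-means with scalar outputs. A resolved group of proportion $\pi$ has typical clusters only about $\pi^{2/3}$ times as large as those of the majority. Inverting their sizes leaves an imbalance of $\pi^{1/3}$.

### 4.2 Balance Has a Critical Sampling Power

Now take $G=2$, with minority group 1. Let $\varepsilon\to0$ with

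$$n=\varepsilon^{-N+o(1)},\qquad \Delta=\varepsilon^{-s+o(1)},\qquad k=\varepsilon^{-\theta T+o(1)},$$

where $N>1$, $s\ge0$ and $0\le T\le N$. Then $\tau=\varepsilon^{T+o(1)}$.

We use an exponent $b_g$ for the typical examples of group $g$ and an exponent $e_g$ for the entire group. For the majority, set $b_0=-T(1-\beta)$ and $e_0=\min\{b_0,0\}$. For the minority, set:

| Phase | Range | $b_1$ | $e_1$ |
|---|---|---|---|
| Absorbed | $T<1-rs$ | $1-T$ | $b_1$ |
| Isolated | $1-rs<T\le1$ | $(1-T)(1-\lambda)$ | $b_1$ |
| Resolved | $T>1$ | $(1-T)(1-\beta)$ | $\min\{b_1,0\}$ |

Let $e=\min\{e_0,e_1\}$.

**Theorem 4.3 (Phase diagram).** *Suppose $T\ne1-rs$. With probability tending to one, for every stable clustering, group $g$ has total sampling probability $\varepsilon^{e_g-e+o(1)}$, and*

$$\mathrm{Exp}=\varepsilon^{\max\{b_0,b_1\}-e+o(1)}.$$

*The formula for $\mathrm{Exp}$ also holds when $s=0$ and $T=1$, with $b_1=e_1=0$.*

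**Corollary 4.4 (Critical power).** *With probability tending to one:*

1. *If $s=0$, the largest exposure over all $k$ in (1) and all stable clusterings is*
$$\varepsilon^{\,1-\min\{\lambda/\lambda_*,\ \lambda_*/\lambda\}+o(1)}.$$
2. *If $\lambda=1$ and $rs<1$, then for every such clustering the minority has total probability at most $\varepsilon^{\theta(1-rs)-o(1)}$.*

Both are proved in Appendix A.4. The two sides of $\lambda_*$ fail differently. Below it, a resolved minority remains underweighted. Above it, the weight concentrates on small outlying clusters, and typical examples are neglected.

By part 2, the power $\lambda=1$ needs a separation of about $\varepsilon^{-1/r}$, far more than separability requires. If $\varepsilon\Delta^r\ge(\log n)^C$ and $k=G$, Theorem 4.2 shows that the clusters equal the groups, and $\lambda=1$ is exact. This agrees in direction with SPARE's practice of reserving $\lambda=1$ for very high silhouette scores. Our asymptotic results do not predict its values on particular benchmarks.

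### 4.3 The Sampling Power Decides Which Feature Is Learned

To study retraining, we keep one core and one spurious coordinate, as in Sagawa et al. (2020). Each class $y\in\{\pm1\}$ has $n$ examples $x_i=yz_i$, where

$$z_i=(1+\sigma_c\zeta_{i1},\ \gamma_{g_i}+\sigma_s\zeta_{i2}),\qquad \zeta_i\sim\mathcal N(0,I_2),\qquad \gamma_0=1,\quad\gamma_1=-1.$$

Let $\sigma_c=\varepsilon^\alpha$ and $\sigma_s=\varepsilon^s$, with $0<\alpha<s<1/2$. The spurious feature thus has the smaller noise-to-signal ratio, which is the regime studied by Yang et al.

As the early output we take the population least-squares predictor, to which the linear training dynamics converge. It has $q=1$ and, after rescaling, $\Delta\sim2/\sigma_s$. In each class we take any stable clustering with $k$ centers. We then retrain by solving

$$\hat w\in\arg\min_{w\in\mathbb R^2}\sum_ip_i(y_i-w\cdot x_i)^2.$$

**Theorem 4.5 (Zero–one law).** *Suppose $T<N$ and $T\ne1-rs$. The worst-group test error of $\operatorname{sign}(\hat w\cdot x)$ converges in probability to*

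$$0\quad\text{if }|e_0-e_1|<2\alpha,\qquad\qquad 1\quad\text{if }|e_0-e_1|>2\alpha.$$

**Corollary 4.6.** *Suppose $6\alpha+2s<1$ and $T<N$.*

1. *With $k$-means and $\lambda=1$, the error tends to 1 for every $T$.*
2. *With $k$-means, $\lambda\ge3/2$ and $T\ge1$, it tends to 0.*
3. *With $k$-median, $\lambda=3/2$ and $T\ge1$, it tends to 1.*
4. *With either objective and bounded $k$, it tends to 1 for every $\lambda$.*

The proofs are in Appendix A.5. In all four cases the early outputs separate the groups perfectly, and balancing with true group labels succeeds. Parts 2 and 3 show that $k$-means and $k$-median are not interchangeable at a fixed power.

Powers above $\lambda_*$ are harmless in part 2 because a two-parameter linear model can be learned from outlying examples alone. In the isolated phase they can do harm. If $\lambda\ge\lambda_*$ and $(\lambda-1)(1-T)>2\alpha$, the model learns the spurious feature with the opposite sign and fails on the majority.

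## 5 BALANCING GROUPS WITHOUT TUNING THE POWER

Theorem 4.2 shows how to recover a group's proportion from the size $m$ of a typical cluster. An isolated group has proportion about $m$, and a resolved group has proportion about $(km)^{\lambda_*}$. In either phase the correct expression is the larger of the two, up to logarithmic factors.

> **Algorithm 1: Sampling by inferred group size**
>
> 1. In each class, compute a stable clustering of the $q$-dimensional early outputs with $k$ centers.
> 2. Set $\lambda_*=1+q/2$ for $k$-means, or $\lambda_*=1+q$ for $k$-median.
> 3. Give each example in a cluster of proportion $m$ the weight $w(m)=1/\max\{m,(km)^{\lambda_*}\}$.
> 4. Normalize the weights within each class and train on examples sampled accordingly.

**Theorem 5.1.** *With probability at least $1-C/n$, the following hold for every stable clustering satisfying (1).*

1. *If $k\ge(\log n)^C(\varepsilon\Delta^r)^{-\theta}$, Algorithm 1 has $\mathrm{Exp}\ge(\log n)^{-C}$. This holds for any fixed number of groups.*
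2. *If $G=2$ and $k\le c(\varepsilon\Delta^r)^{-\theta}$, every weighting that is constant on clusters gives the minority total probability $\lesssim\varepsilon k^{1/\theta}$. This includes weightings chosen using the true group labels.*

The proof is in Appendix A.6. If $k$ is polynomially below $(\varepsilon\Delta^r)^{-\theta}$, every such weighting leaves a polynomial imbalance. Once $k$ exceeds that value by a polylogarithmic factor, Algorithm 1 balances the groups up to polylogarithmic factors, throughout the rest of the range (1).

## 6 CONCLUSION

Separability of early outputs does not by itself make cluster-based resampling work. The outcome depends on how the clustering objective divides its centers among the groups. For resolved groups, the power that undoes this division is $1+q/r$. We gave the phase diagram, its consequence for worst-group error, and a rule that adapts to the phases.

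Our results concern Gaussian outputs of fixed dimension and covariance, and stable clusterings. They do not cover high-dimensional embeddings or arbitrary fixed points of Lloyd's iteration. We have not tested Algorithm 1 on trained networks.

## A PROOFS OF THE THEOREMS

### A.1 Cited Results and Notation

We use two published results.

**Local search** (Arya et al., 2004; Kanungo et al., 2004). A stable set of $k$ centers costs at most 5 times the optimum for $k$-median, and at most 25 times the optimum for $k$-means.

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). For a class of sets of fixed VC dimension, there is a constant $C$ such that, with probability at least $1-1/n$, every set $B$ in the class satisfies

$$P(B)/2-\eta\le P_n(B)\le2P(B)+\eta,\qquad \eta=C\log n/n. \tag{2}$$

Let $R=C_0\sqrt{\log n}$, with $C_0$ large. The constant $C_1$ in (1) is chosen after $C_0$. Gaussian tail bounds, Chernoff bounds and (2) show that the following hold with probability at least $1-C/n$:

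- $|\xi_i|\le R$ for all $i$;
- (2) holds for all balls;
- each group $g$ has empirical mass in $[\pi_g/2,2\pi_g]$;
- at least a $1-\delta/2$ fraction of each group is typical.

From Appendix A.3 onward we work on this event. We write

$$W_g(\lambda)=\frac1n\sum_{i:g_i=g}m(u_i)^{-\lambda}$$

for the unnormalized weight of group $g$.

### A.2 Proof of Lemma 4.1

Since $\Phi(A)>0$, we have $\tau>0$. By the definition of $h$, the closed ball of radius $h(x)$ about $x$ has mass at least $\tau/h(x)^r$, and the open ball has mass at most $\tau/h(x)^r$. The inclusion $B(x,\rho)\subset B(x',\rho+|x-x'|)$ shows that $h$ is 1-Lipschitz.

**Deleting a center.** Let $d_j$ be the distance from $a_j$ to the nearest other center. We claim

$$\tau\le\Phi(A\setminus\{a_j\})-\Phi(A)\le m_jd_j^r. \tag{3}$$

Adding $z$ to $A\setminus\{a_j\}$ saves at least as much as adding it to $A$. Stability therefore gives the first inequality, which also shows $m_j>0$.

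For the second, reassign $V_j$ to the center nearest $a_j$. If $r=1$, apply the triangle inequality. If $r=2$, stability makes $a_j$ the mean of its cluster, so the reassignment adds exactly $m_jd_j^2$.

**Inserting a center.** Take a $1/2$-net of the unit sphere with at most $5^q$ points. Let $x\in V_j$ with $t=|x-a_j|\ge\rho$. Some net point $v$ satisfies $|x-a_j-\rho v|\le t-\rho/2$. Inserting $a_j+\rho v$ then saves at least $\rho^r/2$ at $x$. Summing over the net gives

$$P_n\big(V_j\cap\{|x-a_j|\ge\rho\}\big)\le2\cdot5^q\,\tau\rho^{-r}. \tag{4}$$

If $D(x)\ge3\rho$, inserting $x$ saves at least $(2\rho)^r-\rho^r\ge\rho^r$ at every point of $B(x,\rho)$. Thus

$$D(x)\ge3\rho\quad\Longrightarrow\quad P_n(B(x,\rho))\le\tau\rho^{-r}. \tag{5}$$

The conclusion is strict if $D(x)>3\rho$. Taking $\rho=h(x)$ shows that $D(x)\le3h(x)$.

**Cluster sizes.** Put $\rho=h(a_j)$. If $\rho<d_j/2$, then $B(a_j,\rho)\subset V_j$, so $m_j\ge\tau\rho^{-r}$. Otherwise (3) gives $m_j\ge\tau(2\rho)^{-r}$. For the upper bound, add the mass of the open ball of radius $\rho$ to (4).

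Finally, $x\in V_j$ implies $h(a_j)\le h(x)+D(x)\le4h(x)$, which gives the bound on $m(x)$. ∎

### A.3 Proof of Theorem 4.2

The sample points are almost surely distinct and $k<n$, so Lemma 4.1 applies.

**Step 1: initial bounds on the price.** Let $\rho=k^{-1/q}/6$. By volume, some $x\in B(\mu_0,1)$ has $D(x)\ge3\rho$. We have $P(B(x,\rho))\ge c/k$, and hence $P_n(B(x,\rho))\ge c'/k$ by (1) and (2). Now (5) and (1) give

$$\tau\ge ck^{-1-r/q}=ck^{-1/\theta}\ge\eta.$$

Since $k\ge G$, the optimal cost is at most $R^r$. The local search bound gives $\tau\le\Phi(A)\le25R^r$.

**Step 2: upper bounds on weights.** Put $H_g=\max\{2R,(2\tau/\pi_g)^{1/r}\}$. For $x\in B(\mu_g,R)$, the ball $B(x,H_g)$ contains all of group $g$. Therefore

$$h(x)\le H_g,\qquad D(x)\le3H_g,\qquad m(x)\gtrsim\min\{\tau,\pi_g\}. \tag{6}$$

In particular,

$$W_g(\lambda)\lesssim\pi_g^{1-\lambda}\qquad\text{if }\pi_g<\tau. \tag{7}$$

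Suppose instead that $\pi_g\ge\tau$, so that $H_g=2R$. For $\rho\le2R$, cover $B(\mu_g,R)$ by $C(R/\rho)^q$ sets of diameter at most $\rho$. Any of these sets containing a point with $h>\rho$ has mass less than $\tau\rho^{-r}$. So the examples of group $g$ with $h>\rho$ have total mass at most $CR^q\tau\rho^{-q-r}$.

Set $\ell=(\tau/\pi_g)^{1/(q+r)}\in[1/n,1]$. Integrating the tail bound gives

$$\frac1n\sum_{g_i=g}h(u_i)^{r\lambda}\le2\pi_g\ell^{r\lambda}+CR^q\tau\int_\ell^{2R}\rho^{r\lambda-q-r-1}\,d\rho\lesssim\tau\big(\ell^{r\lambda-q-r}+1\big).$$

Since $m^{-\lambda}\le C\tau^{-\lambda}h^{r\lambda}$ by Lemma 4.1,

$$W_g(\lambda)\lesssim\tau^{1-\lambda}\big[(\pi_g/\tau)^{1-\beta}+1\big]\qquad\text{if }\pi_g\ge\tau. \tag{8}$$

At $\lambda=1$ we have $\sum_gW_g(1)=k$ and $1-\beta=\theta$. Thus (7), (8) and $\tau\lesssim1$ give $k\lesssim\tau^{-\theta}$. With Step 1, this proves $\tau\approx k^{-1/\theta}$.

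**Step 3: wide cells are light.** We claim that $m_j\lesssim\tau$ whenever the closed Voronoi region of $a_j$ contains a point at distance at least $3/R$ from $a_j$.

Put $\rho=1/R$. By convexity the region contains a point $x$ with $D(x)=|x-a_j|=3\rho$. By (5) and (2), $P(B(x,\rho))\lesssim\tau$.

The density $f$ of $P$ satisfies

$$f(z)\le Cf(z')+1/n\qquad\text{whenever }|z-z'|\le3/R.$$

Indeed, components whose means are within $R$ of $z$ change by a bounded factor, and the others contribute at most $1/n$ at $z$. Translating the ball gives $P(B(a_j,\rho))\lesssim\tau$, and (2) gives the same bound for $P_n$. By (4), the rest of the cell also has mass $\lesssim\tau$. This proves the claim.

The claim applies to every unbounded region and to every cluster that mixes two groups. A cluster contained in group $g$ has mass at most $2\pi_g$. Hence every example $u$ of group $g$ satisfies

$$m(u)\lesssim\max\{\pi_g,\tau\}. \tag{9}$$

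Together, (6) and (9) prove part 2.

**Step 4: resolved groups.** Let $\pi_g\ge\tau$, with $\ell$ as in Step 2. Since $\tau\ell^{-r}=\tau^\theta\pi_g^{1/\lambda_*}$, part 1 asks for $m(u)\approx\tau\ell^{-r}$. If $\ell$ exceeds a small constant, this follows from (6) and (9).

Suppose $\ell$ is below that constant. By (1), we have $c\pi_g\le f\le C\pi_g$ on $B(\mu_g,\rho_0+1)$. Also $\eta\le\tau\le\pi_g\ell^q$. Take a large constant $K$; we may assume $K\ell\le1/6$. For every $x\in B(\mu_g,\rho_0+1/2)$, inequality (2) gives

$$P_n(B(x,K\ell))\ge\pi_g\ell^q,\qquad P_n(B(x,\ell/K))\le C\pi_g\ell^q,$$

with $C$ independent of $K$. As $\pi_g\ell^{q+r}=\tau$, it follows that $\ell/K\le h(x)\le K\ell$.

The center serving a typical example $u$ is within $3K\ell\le1/2$ of $u$. These bounds on $h$ therefore hold at that center, and Lemma 4.1 proves part 1.

**Step 5: isolation.** If $\tau\le c\varepsilon\Delta^r$, then $R+3H_g\le\Delta/5$ for all $g$. By (6), every center serving group $g$ is within $\Delta/5$ of $\mu_g$. No center serves two groups, which proves part 3.

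**Step 6: absorption.** Let $G=2$, and let $a_*$ be the center whose cell contains $\mu_0$. Step 1 gives $H_0\le CR$. By (6), $|a_*-\mu_0|\le CR$ and the cell of $a_*$ has mass $\gtrsim\tau$. For any other cell, reassigning it to $a_*$ and using (3) gives

$$\tau\le\int_{V_j}|x-a_*|^r\,dP_n\le Cm_jR^r+C'\varepsilon\Delta^r.$$

If $\tau\ge2C'\varepsilon\Delta^r$, then $m_j\gtrsim\tau$. With (9), this proves part 4. ∎

### A.4 Proof of Theorem 4.3 and Corollary 4.4

**Typical examples.** Substituting the cluster sizes of Theorem 4.2 shows that every typical example $u$ of group $g$ satisfies

$$\pi_g\,m(u)^{-\lambda}=\tau^{1-\lambda}\varepsilon^{b_g+o(1)}. \tag{10}$$

Up to logarithms, the factor multiplying $\tau^{1-\lambda}$ is $(\pi_g/\tau)^{1-\beta}$ for a resolved group, $(\pi_g/\tau)^{1-\lambda}$ for an isolated group, and $\pi_g/\tau$ for an absorbed group. When $\pi_g/\tau=\varepsilon^{o(1)}$, parts 1 and 2 of Theorem 4.2 both give (10) with $b_g=0$. This covers the majority at $T=0$ and the minority at $T=1$.

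**Entire groups.** We claim that, for $T\ne1-rs$,

$$W_g(\lambda)=\tau^{1-\lambda}\varepsilon^{e_g+o(1)}. \tag{11}$$

The upper bound follows from (7), (8) and part 4 of Theorem 4.2. The lower bound follows from (10) when $e_g=b_g$.

Otherwise $e_g=0$. Choose a center $a_j$ maximizing $\langle a_j,\mu_g-\mu_{1-g}\rangle$. Its closed Voronoi region contains a ray, so $m_j\lesssim\tau$ by Step 3. There are two cases.

- If $T>1-rs$, Step 5 shows that this cluster is contained in group $g$.
- If $T<1-rs$, only $g=0$ needs treatment. Then $m_j\gtrsim\tau$, which is polynomially larger than $\varepsilon$, so at least half of the cluster belongs to the majority.

In both cases $W_g\ge m_j^{1-\lambda}/2\gtrsim\tau^{1-\lambda}$. This proves (11). Normalizing gives the stated group probabilities.

**Exposure.** By (11), the total weight is $\tau^{1-\lambda}\varepsilon^{e+o(1)}$. This also holds when $s=0$ and $T=1$: the upper bound follows from (7) and (8), and the lower bound from (10), since $b_1=0$.

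A set containing a $\delta$ fraction of a group contains typical examples making up at least a $\delta/2$ fraction of that group. Conversely, the typical examples of either group form an admissible set in the definition of $\mathrm{Exp}$. So (10) gives the formula for $\mathrm{Exp}$, proving Theorem 4.3.

**Optimizing over $k$.** Every sequence of admissible values of $k$ has a subsequence along which $T\in[0,N]$ exists. It therefore suffices to optimize over $T$. For $s=0$, the exponent of $\mathrm{Exp}$ is

$$1-\beta\min\{T,1\}\quad\text{if }\beta\le1,\qquad\qquad \max\{1-T,(\beta-1)T\}\quad\text{if }\beta>1.$$

The minima are $1-\beta$ at $T=1$ and $1-1/\beta$ at $T=1/\beta$. Both values of $T$ are admissible because $N>1$. This proves part 1 of the corollary.

For $\lambda=1$, the exponent of the minority's probability is $1-(1-\theta)T$ when it is absorbed, $\theta T$ when it is isolated, and $\theta$ when it is resolved. Each is at least $\theta(1-rs)$ on its range. At $T=1-rs$, (7) and (8) give $W_1(1)\le\varepsilon^{-o(1)}$, while the total weight is $k=\varepsilon^{-\theta(1-rs)+o(1)}$. This proves part 2. ∎

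### A.5 Proof of Theorem 4.5 and Corollary 4.6

The population least-squares vector is proportional to

$$\operatorname{Cov}(z)^{-1}\mathbb Ez=\Big(\frac1{\sigma_c^2},\ \frac{1-2\varepsilon}{\sigma_s^2+4\varepsilon(1-\varepsilon)}\Big).$$

Since $\varepsilon\ll\sigma_s^2\ll\sigma_c^2$, its group means are $(2+o(1))/\sigma_s$ noise standard deviations apart. Rescaling or reflecting the outputs preserves stability, so Theorem 4.3 applies to both classes.

Within a class, the standardized output noise $\xi_i$ is the projection of $\zeta_i$ on a fixed unit vector. We also require that $|\zeta_i|\le R$ for all $i$, and that (2) hold for all events of the form

$$\{g_i=g,\ \xi_i\in I,\ v\cdot\zeta_i\in J\},$$

where $v$ is a unit vector and $I,J$ are intervals. This class has bounded VC dimension, so both requirements hold with probability tending to one.

Put $F=|e_0-e_1|$ and $\mathcal L(w)=\sum_ip_i(1-w\cdot z_i)^2$.

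**The case $F<2\alpha$.** We have $\mathcal L(\hat w)\le\mathcal L((1,0))\le2\sigma_c^2R^2$. Each group has weight at least $\varepsilon^{F+o(1)}$. Each therefore contains an example whose squared residual is at most $\varepsilon^{2\alpha-F-o(1)}\to0$.

These two examples have $z=(1,1)+o(1)$ and $z=(1,-1)+o(1)$. Solving the two resulting equations gives $\hat w\to(1,0)$. The test error on every group tends to 0.

**The case $F>2\alpha$.** Let $g$ be the group with the larger total weight. For some $\kappa>0$,

$$\mathcal L(\hat w)\le\mathcal L((0,\gamma_g))\le2\sigma_s^2R^2+\varepsilon^{F-o(1)}\le\sigma_c^2\varepsilon^{2\kappa}. \tag{12}$$

In one class, we find a set $S=\{i:g_i=g,\ \xi_i\in I\}$ on which $p_i\ge\varepsilon^{o(1)}/|S|$.

- If $b_g=e_g$, take $I=[-\rho_0,\rho_0]$ and use (10).
- If $b_g\ne e_g$, then $\beta>1$ and $T>0$. Also $g=0$, since $g=1$ would force $T>1$ and $F=0$. Take the outermost cluster on the majority's side. Its cell is a half-line, and its mass is $\approx\tau$ by Step 3 and (6). It contains no minority example, since it would then contain the whole majority. As $e=e_0=0$, its total probability is $\varepsilon^{o(1)}$.

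Let $M=|S|/n$. Since $N>\max\{1,T\}$, we have $M/\eta\to\infty$. By (2), the event defining $S$ has probability between $M/3$ and $3M$.

Thus $I$ is either a fixed interval or a half-line of Gaussian mass at least $1/n$. In both cases the conditional density of $\xi_i$ on $I$ is at most $CR$. The orthogonal component of $\zeta_i$ is an independent standard normal. Hence every unit projection $v\cdot\zeta_i$ has conditional density at most $CR$. By (2), for a small enough $c$, no interval of length $c/R$ contains $v\cdot\zeta_i$ for more than half of the indices in $S$.

On $S$, the residual of $\hat w=(\hat w_c,\hat w_s)$ equals $\omega-\nu\,v\cdot\zeta_i$ for some unit vector $v$, where

$$\omega=1-\hat w_c-\gamma_g\hat w_s,\qquad \nu^2=\hat w_c^2\sigma_c^2+\hat w_s^2\sigma_s^2.$$

At least half of $S$ therefore has residual at least $c\nu/(2R)$ in absolute value. By (12), $\nu\le\sigma_c\varepsilon^{\kappa-o(1)}$. This gives $\hat w_c\to0$ and $\nu R\to0$.

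By (12) again, some example in $S$ has residual $o(1)$, so $\omega\to0$. We conclude that $\hat w\to(0,\gamma_g)$. On a fresh example of the other group, $\hat w\cdot z\to-1$ in probability, so the error on that group tends to 1. This proves Theorem 4.5.

**The corollary.** In part 1, $\theta=1/3$. By Corollary 4.4 the minority has weight at most $\varepsilon^{(1-2s)/3-o(1)}$, and $(1-2s)/3>2\alpha$. By (10), typical majority examples have $p_i=\varepsilon^{o(1)}/n$, since the total weight is $k$. The failure argument above needs only these two facts about the weights, so it also applies at $T=1-2s$.

In part 2, $F=0$. In part 3, $F=1-\beta=1/4$, and $2\alpha<1/4$ because $8\alpha<6\alpha+2s<1$. In part 4, $T=0$ and $F=1$. Theorem 4.5 gives all three conclusions. ∎

### A.6 Proof of Theorem 5.1

For part 1, the assumption on $k$ gives $\tau\le c\varepsilon\Delta^r$, so no cluster mixes groups. Note that $k^{\lambda_*}\approx\tau^{1-\lambda_*}$.

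We first bound the total weight $n^{-1}\sum_{g_i=g}w(m(u_i))$ of each group.

- If $\pi_g\ge\tau$, it is at most $k^{-\lambda_*}W_g(\lambda_*)\lesssim1$, by (8).
- If $\pi_g<\tau$, it is at most $W_g(1)\lesssim1$, by (7).

Next, let $u$ be a typical example of group $g$, and put $m=m(u)$. Its cluster is contained in the group, so $m\le2\pi_g$.

- If $\pi_g\ge\tau$, then $(km)^{\lambda_*}\approx\pi_g$ by Theorem 4.2.
- If $\pi_g<\tau$, then $(km)^{\lambda_*}\approx m(m/\tau)^{\lambda_*-1}\lesssim\pi_g$.

Thus $w(m)\gtrsim1/\pi_g$. After normalization, every typical example of group $g$ has $p_i\gtrsim1/(n\pi_g)$. Any $\delta$ fraction of the group contains at least $\delta n\pi_g/4$ typical examples, so $\mathrm{Exp}\gtrsim1$.

For part 2, Step 1 of Appendix A.3 gives $\tau\ge C\varepsilon\Delta^r$. Every cluster then has mass $\gtrsim\tau$, so its fraction of minority examples is $\lesssim\varepsilon/\tau\approx\varepsilon k^{1/\theta}$. Under weights that are constant on clusters, the minority's total probability is an average of these fractions. ∎
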